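# What Does Middleton's Variance Bound Algorithm Compute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a completely randomized experiment, the variance of the estimated treatment effect has a familiar estimable upper bound. For arbitrary designs, Middleton (2018) proposed computing a bound by repeatedly discarding negative eigenvalues. But which bound does this produce, and is it a good one? This paper shows that the algorithm never meets its stopping rule, yet converges geometrically with ratio at most one minus the smallest assignment probability, whatever the sample size. When the jointly unobservable pairs form a bipartite graph, the limit has a closed form and is admissible. A rescaled version is also uniformly tighter than the Aronow-Samii bound. In other designs the limit can be inadmissible, as it is in cluster trials that sample one person per household. The largest avoidable loss is a factor of order $\sqrt n$, and the loss is unbounded even among two-arm experiments with assignment probabilities bounded away from zero. Nevertheless, in designs with bounded dependence the bound is $O(n^{-1}\log\log n)$ and can be estimated consistently. Finally, a small change to the algorithm restores admissibility and removes the iterated logarithm.

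## 1 Introduction

Design-based standard errors rest on variance bounds. Some pairs of potential outcomes are never seen together, so the variance of an estimated effect is not identified. Since Neyman (1923), the remedy has been to estimate something larger. Aronow and Samii (2017) give a bound for any design. Because it can be very loose, Middleton (2018, Section 5.3) proposes an algorithm to replace it. One starts from the pattern of unobservable pairs, discards the negative eigenvalues, restores the entries that identification requires, and repeats. The output is a bound provided that the algorithm converges, and its quality is left to be checked case by case. Middleton (2021) presents the algorithm again as a proof of concept.

Later work has taken other routes. Harshaw, Middleton and Sävje (2021) define admissibility of bounds, show that the Aronow-Samii bound can lack it, and obtain admissible bounds by convex programming. Mukerjee, Dasgupta and Rubin (2018), Chattopadhyay and Imbens (2024), and Klosin and Roth (2026) study bounds that are exact when effects are homogeneous or absent. Chang (2023) gives conditions under which a given bound is estimated consistently.

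To my knowledge, however, nobody has asked what the algorithm returns. It alternates projections onto two convex sets, so classical results give convergence (Cheney and Goldstein, 1959) at a geometric rate that depends on the instance (Gubin, Polyak and Raik, 1967). Such iterations need not reach the feasible point nearest their start (see Higham, 2002). These facts do not say how the cost or the bound behaves as the experiment grows, or whether the limit is among the many admissible bounds. This paper gives four answers.

First, the rate of convergence is controlled by the assignment probabilities alone. The number of eigendecompositions needed for a given relative accuracy does not grow with the sample size.

Second, for a class of designs that includes total-effect experiments on any network, one eigendecomposition suffices. This yields an explicit admissible improvement on the Aronow-Samii bound, with no program to solve.

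Third, in every design the limit obeys a maximum principle. The slack placed on any one outcome is controlled by the number of unobservable pairs per outcome, even though each step acts on the whole matrix.

Fourth, the limit can be inadmissible in ordinary designs, and the exact order of the worst loss is found. A standard correction repairs this, and the corrected bound is shown to satisfy guarantees free of the sample size.

### 1.1 Plan of the paper

Section 2 sets out the framework. Section 3 treats convergence and Section 4 the closed form. Section 5 bounds the limit for arbitrary designs. Section 6 concerns inadmissibility and Section 7 the repair. The longer proofs are in Appendix B.

## 2 Framework

The notation follows Middleton (2018), except that a unit may reveal neither of its outcomes. This accommodates exposure mappings and subsampling.

### 2.1 The Horvitz-Thompson estimator and its variance

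There are $n$ units. The fixed vector $y\in\mathbb R^{2n}$ lists their control outcomes, multiplied by $-1$, and then their treatment outcomes. Its coordinates are called *outcomes* and are indexed by $u,v$. The average treatment effect is $n^{-1}\sum_u y_u$.

Let $R_u$ indicate that outcome $u$ is observed. Each unit reveals at most one outcome. The design is *two-arm* if each reveals exactly one. Write $\pi_u=\mathrm E[R_u]$, which is assumed positive, and $\pi_{uv}=\mathrm E[R_uR_v]$. The Horvitz-Thompson estimator $n^{-1}\sum_uR_uy_u/\pi_u$ has variance $n^{-2}y'\mathbf dy$, where
$$
\mathbf d_{uv}=\frac{\pi_{uv}}{\pi_u\pi_v}-1 .
$$

For a symmetric matrix, $\mathbf x=\mathbf x^+-\mathbf x^-$ is the spectral decomposition into positive and negative parts, and $|\mathbf x|=\mathbf x^++\mathbf x^-$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The symbol $\circ$ is the entrywise product, and $\preceq$ is the positive semi-definite order. Identity and all-ones matrices are $\mathbf i$ and $\mathbf j$.

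### 2.2 Conflicts, slack and admissibility

**Definition 2.1 (Conflict).** Outcomes $u$ and $v$ "conflict", written $u\sim v$, if $\pi_{uv}=0$. The "conflict graph" has adjacency matrix $\mathbf a=\mathrm I(\mathbf d=-1)$. Its degrees are $\Delta_u$, with maximum $\Delta$ and mean $\bar\Delta$.

The name is borrowed from Kandiros et al. (2024). A unit's two outcomes always conflict, so $\Delta_u\ge1$.

**Definition 2.2 (Slack matrix).** A "slack matrix" is a matrix $\mathbf s\succeq0$ with $\mathbf a\circ\mathbf s=\mathbf a$. It is "admissible" if no other slack matrix lies below it in the order $\preceq$.

Middleton's identified bounds are exactly the forms $n^{-2}y'(\mathbf d+\mathbf s)y$ with $\mathbf s$ a slack matrix. The matrix $\mathbf j$ is always one. The Aronow-Samii bound uses $\mathbf t^{AS}=\mathbf a+\mathrm{diag}(\Delta_u)$.

**Definition 2.3 (Size of a bound).** The "size" of the bound with slack matrix $\mathbf s$ is $n^{-2}\,\mathrm{tr}(\mathbf d+\mathbf s)$.

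The size is the average of the bound over all $y\in\{-1,1\}^{2n}$. It is also the average over those $y$ that satisfy the sharp null, because $\mathbf d+\mathbf s$ vanishes on conflicts.

### 2.3 The algorithm

**Algorithm 2.4 (Middleton, 2018).** Set $\mathbf t_0=\mathbf a$ and
$$
\mathbf t_{k+1}=\mathbf t_k^++\mathbf a-\mathbf a\circ\mathbf t_k^+ .\tag{1}
$$
Stop when $\mathbf t_k\succeq0$.

Write $\mathbf n_k=\mathbf t_k^-$ for the discarded part and $\mathbf m_k=\mathbf a\circ\mathbf n_k$ for its restriction to conflicts. Since $\mathbf a\circ\mathbf t_k=\mathbf a$,
$$
\mathbf t_{k+1}=\mathbf t_k^+-\mathbf m_k=\mathbf t_k+\mathbf n_k-\mathbf m_k,
\qquad \mathbf t_k\mathbf n_k=-\mathbf n_k^2 .\tag{2}
$$
The algorithm acts separately on each connected component of the conflict graph, and it preserves the graph's symmetries.

## 3 Convergence (-or- The algorithm always converges and never stops)

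**Definition 3.1 (Overlap).** The "overlap" $p$ is the largest number such that some random conflict-free set contains each outcome with probability at least $p$.

The observed outcomes form such a set, so $p\ge\min_u\pi_u$. A random color class of a greedy coloring gives $p\ge1/(\Delta+1)$. In graph theory, $1/p$ is the fractional chromatic number. The next lemma is known there (Ando and Lin, 2015, for colorings; Guo and Spiro, 2024, for the fractional case), and the Horvitz-Thompson principle gives it a short proof.

**Lemma 3.2.** *If $\mathbf x\succeq0$, then $\|\mathbf a\circ\mathbf x\|_F^2\le(1-p)\|\mathbf x\|_F^2$.*

*Proof.* Take a random set as in Definition 3.1. Let $W_u$ be the indicator that it contains $u$, divided by the probability of that event. The matrix $\mathbf x\circ\mathbf x$ is positive semi-definite and $\mathrm E[W_u]=1$. By Jensen's inequality,
$$
\|\mathbf x\|_F^2\le\mathrm E[W'(\mathbf x\circ\mathbf x)W]=\sum_{u,v}\mathbf x_{uv}^2\,\mathrm E[W_uW_v].
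$$
Now $\mathrm E[W_uW_v]$ is zero on conflicts and at most $1/p$ elsewhere. Hence $p\|\mathbf x\|_F^2\le\|\mathbf x\|_F^2-\|\mathbf a\circ\mathbf x\|_F^2$. ∎

**Theorem 3.3.** *For every design, no iterate $\mathbf t_k$ is positive semi-definite. However, $\|\mathbf n_{k+1}\|_F\le(1-p)\|\mathbf n_k\|_F$, and the iterates converge to a slack matrix $\mathbf t^M$ with*
$$
\|\mathbf t_k-\mathbf t^M\|_F\le\frac{(1-p)^k}{p}\|\mathbf a\|_F\le\frac{(1-p)^k}{p}\|\mathbf t^M\|_F .\tag{3}
$$

*Proof.* By (2), and since $\langle\mathbf n_{k+1},\mathbf t_k^+\rangle\ge0$,
$$
\|\mathbf n_{k+1}\|_F^2=-\langle\mathbf n_{k+1},\mathbf t_{k+1}\rangle\le\langle\mathbf n_{k+1},\mathbf m_k\rangle=\langle\mathbf m_{k+1},\mathbf m_k\rangle .\tag{4}
$$
Lemma 3.2 bounds the right side by $(1-p)\|\mathbf n_{k+1}\|_F\|\mathbf n_k\|_F$, which gives the contraction. Also $\|\mathbf t_{k+1}-\mathbf t_k\|_F\le\|\mathbf n_k\|_F$ and $\|\mathbf n_0\|_F\le\|\mathbf a\|_F$. Summing gives convergence and the first inequality in (3). The limit has no negative part and equals one on conflicts. It is therefore a slack matrix, and the second inequality follows.

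Next, $\mathbf a$ is nonzero and has trace zero, so $\mathbf n_0\ne0$. Since $\|\mathbf n_0\|_F^2=-\langle\mathbf a,\mathbf m_0\rangle$, also $\mathbf m_0\ne0$. Suppose that $\mathbf m_k\ne0$. Then $\langle\mathbf n_k,\mathbf t_{k+1}\rangle=-\|\mathbf m_k\|_F^2<0$, so $\mathbf n_{k+1}\ne0$. By (4), $\mathbf m_{k+1}\ne0$. Induction completes the proof. ∎

**Remark 1 (Stopping safely).** Every iterate understates the variance for some $y$. To stop early, add $\sum_v|(\mathbf m_k)_{uv}|$ to the $u$th diagonal entry of $\mathbf t_{k+1}$. The result is $\mathbf t_k^+$ plus a diagonally dominant matrix, so it is a slack matrix. The addition has Frobenius norm at most $\sqrt\Delta\,\|\mathbf n_k\|_F$.

The following standard property of alternating projections will be used later.

**Lemma 3.4.** *Every slack matrix $\mathbf s$ satisfies $\|\mathbf t^M\|_F\le2\|\mathbf s\|_F$.*

*Proof.* Discarding eigenvalues and restoring entries are Frobenius projections onto convex sets that contain $\mathbf s$. Neither increases the distance to $\mathbf s$. Hence $\|\mathbf t^M-\mathbf s\|_F\le\|\mathbf a-\mathbf s\|_F\le\|\mathbf s\|_F$. ∎

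## 4 The Limit for Bipartite Conflicts

The conflict graph is bipartite whenever any two outcomes from the same arm can be observed together. For example, this holds for the contrast between treating everyone and treating no one, under any interference network, provided both assignments have positive probability. Pair randomization also has a bipartite conflict graph.

### 4.1 The limit has a closed form

**Theorem 4.1.** *If the conflict graph is bipartite, then $\mathbf t_k=\mathbf a+(1-2^{-k})|\mathbf a|$, and hence*
$$
\mathbf t^M=\mathbf a+|\mathbf a| .
$$

*Proof.* The matrix $\mathbf a^2$ is block diagonal with respect to the two sides, and so is its square root $|\mathbf a|$. Thus $\mathbf a\circ|\mathbf a|=0$. The formula holds at $k=0$. If it holds at $k$, then $\mathbf n_k=2^{-k}\mathbf a^-=2^{-k-1}(|\mathbf a|-\mathbf a)$. So $\mathbf n_k-\mathbf m_k=2^{-k-1}|\mathbf a|$, and (2) gives the formula at $k+1$. ∎

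**Remark 2.** Here $p=1/2$, so the contraction in Theorem 3.3 is an equality. Under cluster randomization with at least two clusters per arm, $\mathbf a+|\mathbf a|$ consists of one block $\mathbf j$ per cluster. The algorithm therefore recovers the cluster bound that Middleton (2018, Section 7.3) derives separately.

### 4.2 A rescaled limit is admissible and tighter than the Aronow-Samii bound

The closed form persists when the outcomes are rescaled before the algorithm is run, and one scaling is especially useful.

**Definition 4.2 (Rescaled limit).** For a positive diagonal matrix $\mathbf g$, the "rescaled limit" is
$$
\mathbf t^{\mathbf g}=\mathbf a+\mathbf g^{1/2}\,\big|\mathbf g^{-1/2}\mathbf a\mathbf g^{-1/2}\big|\,\mathbf g^{1/2}.
$$

**Theorem 4.3.** *If the conflict graph is bipartite, every rescaled limit is an admissible slack matrix. In particular, $\mathbf t^M$ is admissible. For $\mathbf g=\mathrm{diag}(\Delta_u)$,*
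$$
\mathbf t^{\mathbf g}\preceq\mathbf t^{AS}
\qquad\text{and}\qquad
\mathrm{tr}\,\mathbf t^{\mathbf g}\le\bar\Delta^{-1/2}\,\mathrm{tr}\,\mathbf t^{AS}.
$$

*Proof.* Put $\mathbf b=\mathbf g^{-1/2}\mathbf a\mathbf g^{-1/2}$. Then $\mathbf t^{\mathbf g}=2\mathbf g^{1/2}\mathbf b^+\mathbf g^{1/2}\succeq0$. As before, $|\mathbf b|$ vanishes on conflicts, so $\mathbf t^{\mathbf g}$ is a slack matrix.

Let $\mathbf s\preceq\mathbf t^{\mathbf g}$ be a slack matrix, and put $\mathbf q=\mathbf g^{-1/2}(\mathbf t^{\mathbf g}-\mathbf s)\mathbf g^{-1/2}$. Then $0\preceq\mathbf q\preceq2\mathbf b^+$, so $\mathbf b$ is positive definite on the range of $\mathbf q$. But $\mathbf q$ vanishes on conflicts, so $\langle\mathbf q,\mathbf b\rangle=0$. Hence $\mathbf q=0$.

For $\mathbf g=\mathrm{diag}(\Delta_u)$, diagonal dominance gives $\mathbf g\pm\mathbf a\succeq0$. Therefore $|\mathbf b|\preceq\mathbf i$ and $\mathbf t^{\mathbf g}\preceq\mathbf a+\mathbf g=\mathbf t^{AS}$. Finally,
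$$
\mathbf t^{\mathbf g}_{uu}\le\Delta_u\sqrt{(\mathbf b^2)_{uu}}=\Big(\Delta_u\sum_{v\sim u}\Delta_v^{-1}\Big)^{1/2}.
$$
Since $\sum_u\sum_{v\sim u}\Delta_v^{-1}=2n$, the Cauchy-Schwarz inequality gives $\mathrm{tr}\,\mathbf t^{\mathbf g}\le2n\sqrt{\bar\Delta}$. On the other hand, $\mathrm{tr}\,\mathbf t^{AS}=2n\bar\Delta$. ∎

**Remark 3.** Gao and Ding (2023) also use the positive part of a matrix, in their case a network kernel, to secure conservative variance estimates. Theorem 4.3 shows that, applied to a bipartite conflict graph, the device gives a bound that no quadratic bound improves uniformly.

## 5 The Limit for Arbitrary Designs

An eigendecomposition mixes all coordinates. One might therefore fear that infinitely many of them pile slack onto a few outcomes or a few directions. For bounded $\Delta$, Lemma 3.4 gives only $\|\mathbf t^M\|=O(\sqrt n)$. This section shows that much more is true.

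### 5.1 No outcome receives much slack

By (2), $\mathbf t^M_{uu}=\sum_k(\mathbf n_k)_{uu}$. Each $\mathbf n_k$ is positive semi-definite, so the Cauchy-Schwarz inequality gives
$$
\sum_k|(\mathbf n_k)_{uv}|\le\sqrt{\mathbf t^M_{uu}\mathbf t^M_{vv}} .\tag{5}
$$

**Theorem 5.1.** *For every design and every outcome $u$,*
$$
\sum_v(\mathbf t^M-\mathbf a)_{uv}^2\le2\sum_{v\sim u}\sqrt{\mathbf t^M_{uu}\mathbf t^M_{vv}} .\tag{6}
$$
*Consequently, $\mathbf t^M_{uu}\le2\Delta$ for all $u$.*

*Proof.* Let $\mathbf x_k=\mathbf t_k-\mathbf a$. It vanishes on conflicts, so $(\mathbf x_k\mathbf m_k)_{uu}=0$. By (2), $\mathbf x_k\mathbf n_k=-\mathbf n_k^2-\mathbf a\mathbf n_k$. Hence
$$
\begin{aligned}
(\mathbf x_{k+1}^2)_{uu}-(\mathbf x_k^2)_{uu}
&=2(\mathbf x_k\mathbf n_k)_{uu}+\sum_v(\mathbf n_k-\mathbf m_k)_{uv}^2\\
&\le-2(\mathbf n_k^2)_{uu}-2(\mathbf a\mathbf n_k)_{uu}+(\mathbf n_k^2)_{uu}\\
&\le2\sum_{v\sim u}|(\mathbf n_k)_{uv}| .
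\end{aligned}
$$
Sum over $k$, using $\mathbf x_0=0$ and (5), to obtain (6). At an outcome with the largest diagonal entry $\theta$, inequality (6) gives $\theta^2\le2\Delta\theta$. ∎

### 5.2 The bound has nearly the usual order and can be estimated

**Theorem 5.2.** *For every design,*
$$
\|\mathbf t^M\|\le\Delta^2(4L+7),\qquad L=\big\lceil\log_2\big((\Delta+1)\log(2n)\big)\big\rceil .
$$

*Proof.* See Appendix B. ∎

Write $\tilde V=n^{-2}y'(\mathbf d+\mathbf t^M)y$ for the bound. Its usual unbiased estimator is
$$
\widehat V=n^{-2}\sum_{u,v:\,\pi_{uv}>0}\frac{R_uR_v}{\pi_{uv}}(\mathbf d+\mathbf t^M)_{uv}\,y_uy_v .
$$
A sequence of designs has *bounded dependence* if there are graphs of uniformly bounded degree on the outcomes such that disjoint, nonadjacent sets of indicators $R_u$ are independent.

**Corollary 5.3.** *Suppose the designs have bounded dependence, the outcomes are bounded, and the nonzero $\pi_{uv}$ are bounded away from zero. Then*
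$$
n\tilde V=O(\log\log n)
\qquad\text{and}\qquad
n(\widehat V-\tilde V)=O_p(n^{-1/2}\log\log n).
$$

*Proof.* See Appendix B. ∎

**Remark 4.** For bipartite conflicts, Theorem 4.1 gives $\|\mathbf t^M\|\le2\Delta$. I do not know whether the iterated logarithm can be removed in general.

## 6 Inadmissibility (-or- Slack that is never taken back)

The algorithm only ever adds to the diagonal. Slack added in an early step therefore remains even if later steps make it unnecessary. This section shows that such waste occurs, and measures it.

### 6.1 The cluster bound is tighter in cluster trials with subsampling

**Definition 6.1 (Cluster trial with subsampling).** In a "cluster trial with subsampling", whole clusters are assigned to arms, and outcomes are measured for a random subset of each cluster. The sampling plan does not depend on the assignment, and outcomes in different clusters do not conflict. The "cluster bound" has slack matrix $\mathbf t^c$, with one block $\mathbf j$ per cluster.

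The quantity $y'\mathbf t^cy$ is the sum of the squared cluster totals of treatment effects. The cluster bound is thus exact under the sharp null.

**Theorem 6.2.** *In every cluster trial with subsampling, $\mathbf t^c\preceq\mathbf t^M$. Suppose that some cluster has two units that are never sampled together, although each can be sampled with the same third unit of that cluster. Then $\mathbf t^M$ is inadmissible, and its bound is not exact under the sharp null.*

*Proof.* Consider one cluster, and let $\mathbf f$ indicate the pairs of its units that are never sampled together. Interchanging the arms is a symmetry of the conflict graph. Hence, for some $\mathbf x$,
$$
\mathbf a=\begin{bmatrix}\mathbf f&\mathbf j\\ \mathbf j&\mathbf f\end{bmatrix},
\qquad
\mathbf t^M=\begin{bmatrix}\mathbf x&\mathbf j\\ \mathbf j&\mathbf x\end{bmatrix}.
$$
At a sharp-null vector $y=(-z,z)$ we have $0\le y'\mathbf t^My=2z'(\mathbf x-\mathbf j)z$. So $\mathbf x\succeq\mathbf j$, which proves the first claim. For the others it suffices to rule out $\mathbf x=\mathbf j$.

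Suppose $\mathbf x=\mathbf j$. Let $u,v,w$ be the control outcomes of the three units, with $u\sim v$, and let $e_u,e_v,e_w$ be their coordinate vectors. Away from conflicts, $\sum_k\mathbf n_k$ agrees with $\mathbf t^M$. Thus $(e_u-e_w)'(\sum_k\mathbf n_k)(e_u-e_w)=0$, which forces $\mathbf n_0(e_u-e_w)=0$. Likewise $\mathbf n_0(e_v-e_w)=0$, and so $\mathbf n_0(e_u-e_v)=0$. But then
$$
-2=(e_u-e_v)'\mathbf a(e_u-e_v)=(e_u-e_v)'\mathbf a^+(e_u-e_v)\ge0,
$$
a contradiction. ∎

**Remark 5 (One respondent per household).** Let each cluster have $r\ge2$ households of $h\ge2$ people. Sample one person uniformly and independently from each household, and treat half of the clusters.

By symmetry, each iterate has one eigenvalue $\lambda_b$ on between-household contrasts and one eigenvalue $\lambda_w$ on within-household contrasts. Restoring entries changes $(\lambda_b,\lambda_w)$ by a multiple of $(h-1,-1)$, and discarding negative eigenvalues can only raise them. At $\mathbf a^+$ they equal $(h-1,0)$. Hence $\lambda_b/(h-1)+\lambda_w\ge1$ in the limit.

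Moreover, $\mathbf x-\mathbf j$ is positive semi-definite and vanishes between housemates. Its diagonal entries therefore equal $\lambda_w$, and $\langle\mathbf x-\mathbf j,\mathbf f\rangle=0$ gives $(r-1)\lambda_b\le r\lambda_w$. Together these yield
$$
\lambda_w\ge\frac{(h-1)(r-1)}{hr-h+1}.
$$
The diagonal entries of $\mathbf d+\mathbf t^c$ equal $2h$, so the algorithm increases the size by the fraction $\lambda_w/(2h)$. For two-person households, the lower bound on this fraction approaches 12.5% as $r$ grows.

### 6.2 The worst loss is of order $\sqrt n$

**Theorem 6.3.** *In every design, the size of the algorithm's bound is at most $2\sqrt{2n}$ times that of any identified bound. For infinitely many $n$, there is a cluster trial with subsampling, with all $\pi_u\ge1/8$, in which it is at least $(\sqrt n-2)/64$ times that of the uniformly tighter cluster bound.*

*Proof.* By Lemma 3.4, every slack matrix $\mathbf s$ satisfies
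$$
\mathrm{tr}\,\mathbf t^M\le\sqrt{2n}\,\|\mathbf t^M\|_F\le2\sqrt{2n}\,\|\mathbf s\|_F\le2\sqrt{2n}\,\mathrm{tr}\,\mathbf s .
$$
Since $\mathrm{tr}\,\mathbf d\ge0$, the first claim follows.

For the second, let $\mathbf h$ be a Hadamard matrix of order $r$. Take two clusters of $2r$ units, assigned by independent fair coins, so that $n=4r$. In each cluster, let $\mathbf f$ be the bipartite graph between its two halves with biadjacency matrix $(\mathbf h+\mathbf j)/2$. Sample the first half with probability $1/4$ and the second half with probability $1/4$. Otherwise sample a uniformly chosen independent set of $\mathbf f$. Do this independently in the two clusters.

The pairs never sampled together are exactly the edges of $\mathbf f$, and $\pi_u\ge1/8$. For one cluster, $\mathrm{tr}(\mathbf d+\mathbf t^c)=\sum_u\pi_u^{-1}\le32r$.

The trace of $\mathbf f^-$ is the sum of the singular values of $(\mathbf h+\mathbf j)/2$, which is at least $(r^{3/2}-r)/2$. Also $\mathrm{tr}\,\mathbf a^-=\max_{0\preceq\mathbf q\preceq\mathbf i}\langle-\mathbf a,\mathbf q\rangle$, and restricting to block diagonal $\mathbf q$ gives $\mathrm{tr}\,\mathbf a^-\ge2\,\mathrm{tr}\,\mathbf f^-$. So, for one cluster, $\mathrm{tr}\,\mathbf t^M\ge\mathrm{tr}\,\mathbf n_0\ge r^{3/2}-r$. The ratio of sizes is at least $(\sqrt r-1)/32=(\sqrt n-2)/64$. ∎

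### 6.3 The loss is unbounded in two-arm experiments

The preceding designs leave some units unmeasured. The next result shows that the failure also occurs in the model for which the algorithm was proposed.

**Theorem 6.4.** *There is a sequence of two-arm designs with all $\pi_u\ge1/8$, and of slack matrices $\mathbf s\preceq\mathbf t^M$, such that*
$$
\frac{\mathrm{tr}(\mathbf d+\mathbf t^M)}{\mathrm{tr}(\mathbf d+\mathbf s)}\longrightarrow\infty .
$$

*Proof.* See Appendix B. ∎

**Remark 6.** The designs in Theorems 6.3 and 6.4 have some very small positive joint probabilities. The design in Remark 5 does not.

## 7 A Repair (-or- Keeping the negative part)

Replace the leading $\mathbf t_k^+$ in (1) by the matrix itself. Starting from $\mathbf w_0=0$, so that $\mathbf w_1=\mathbf a$, this gives
$$
\mathbf w_{k+1}=\mathbf w_k+\mathbf a-\mathbf a\circ\mathbf w_k^+ .\tag{7}
$$
This is the correction of Dykstra (1983), used for correlation matrices by Higham (2002) and read as a dual gradient method by Malick (2004). Its target is the slack matrix $\mathbf t^*$ of least Frobenius norm, which is admissible by the monotonicity argument of Harshaw, Middleton and Sävje (2021). What the next theorem adds is three bounds that do not involve $n$.

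**Theorem 7.1.** *For every design, $\mathbf t^*$ is admissible and, for $k\ge1$,*
$$
\|\mathbf w_k^+-\mathbf t^*\|_F\le\frac{\|\mathbf t^*\|_F}{\sqrt{pk}},
\qquad \max_u\mathbf t^*_{uu}\le\Delta,
\qquad \|\mathbf t^*\|\le\Delta(\Delta+1).
$$

*Proof.* Any other slack matrix below $\mathbf t^*$ would have smaller Frobenius norm, so $\mathbf t^*$ is admissible.

On symmetric matrices supported on conflicts, let $\Phi(\mathbf w)=\frac12\|\mathbf w^+\|_F^2-\langle\mathbf w,\mathbf a\rangle$. This function is convex, and its gradient $\mathbf a\circ\mathbf w^+-\mathbf a$ is 1-Lipschitz. By Lemma 3.2,
$$
\|\mathbf w^-\|_F^2=-\langle\mathbf w,\mathbf a\circ\mathbf w^-\rangle\le\sqrt{1-p}\,\|\mathbf w\|_F\|\mathbf w^-\|_F .
$$
Thus $\|\mathbf w^+\|_F^2\ge p\|\mathbf w\|_F^2$, and $\Phi$ has a minimizer $\mathbf w_*$.

The gradient vanishes there, so $\mathbf w_*^+$ is a slack matrix. For any slack matrix $\mathbf s$,
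$$
\langle\mathbf w_*^+,\mathbf s\rangle\ge\langle\mathbf w_*,\mathbf s\rangle=\langle\mathbf w_*,\mathbf w_*^+\rangle=\|\mathbf w_*^+\|_F^2 .
$$
Hence $\mathbf w_*^+=\mathbf t^*$. Since $\langle\mathbf w,\mathbf a\rangle=\langle\mathbf w,\mathbf t^*\rangle\le\langle\mathbf w^+,\mathbf t^*\rangle$, we also have
$$
\Phi(\mathbf w)-\Phi(\mathbf w_*)\ge\tfrac12\|\mathbf w^+-\mathbf t^*\|_F^2 .
$$
Iteration (7) is gradient descent with unit step. For a convex function with 1-Lipschitz gradient, this gives $\Phi(\mathbf w_k)-\Phi(\mathbf w_*)\le\|\mathbf w_0-\mathbf w_*\|_F^2/(2k)$ (Beck and Teboulle, 2009, Theorem 3.1). Together with $\|\mathbf w_*\|_F^2\le\|\mathbf t^*\|_F^2/p$, this proves the first bound.

The diagonal of $\mathbf w_*$ is zero, so $\mathbf w_*^-$ has the same diagonal as $\mathbf t^*$. Let $\theta=\mathbf t^*_{uu}$ be its largest entry. On conflicts, $\mathbf w_*=1-\mathbf w_*^-$ entrywise, so the entries of $\mathbf w_*$ are at most $1+\theta$ in absolute value. Since $(\mathbf t^*)^2=\mathbf t^*\mathbf w_*$,
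$$
\theta^2+\Delta_u\le\big((\mathbf t^*)^2\big)_{uu}=\sum_{v\sim u}(\mathbf w_*)_{uv}\le\Delta_u(1+\theta).
$$
Therefore $\theta\le\Delta$, and $\|\mathbf t^*\|\le\|\mathbf w_*\|\le\Delta(\Delta+1)$. ∎

**Remark 7.** For bipartite conflicts one may take $\mathbf w_*=2\mathbf a$, so the two algorithms have the same limit. In a cluster trial with subsampling, the first part of the proof of Theorem 6.2 applies to $\mathbf t^*$, and admissibility then gives $\mathbf t^*=\mathbf t^c$. Corollary 5.3 holds for $\mathbf t^*$ without the iterated logarithm, by the same proof.

## Appendix A: Notation Index

| Symbol | Meaning |
|---|---|
| $\mathbf d$ | Covariance matrix of the weighted indicators $R_u/\pi_u$ |
| $\mathbf a$ | Adjacency matrix of the conflict graph |
| $\Delta_u,\ \Delta,\ \bar\Delta$ | Its degrees, their maximum and their mean |
| $p$ | Overlap, at least $\min_u\pi_u$ and at least $1/(\Delta+1)$ |
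| $\mathbf t_k,\ \mathbf t^M$ | Iterates and limit of Middleton's algorithm |
| $\mathbf n_k,\ \mathbf m_k$ | Negative part of $\mathbf t_k$ and its restriction to conflicts |
| $\mathbf t^{AS},\ \mathbf t^{\mathbf g},\ \mathbf t^c,\ \mathbf t^*$ | Aronow-Samii, rescaled, cluster and least-norm slack matrices |

## Appendix B: Supplementary Proofs

### Proof of Theorem 5.2

The proof uses the dyadic decomposition familiar from the Rademacher-Menshov inequality. Put $K=2^L$ and
$$
\mathbf c_k=\sum_{l<k}\mathbf n_l,\qquad \mathbf h_k=\mathbf a-\sum_{l<k}\mathbf m_l ,
$$
so that $\mathbf t_k=\mathbf c_k+\mathbf h_k$. By (2), $\mathbf c_k\mathbf n_k=-\mathbf n_k^2-\mathbf h_k\mathbf n_k$. Hence
$$
\mathbf c_{k+1}^2-\mathbf c_k^2=-\mathbf n_k^2-\mathbf h_k\mathbf n_k-\mathbf n_k\mathbf h_k .\tag{8}
$$

Let $x$ be a unit eigenvector for the largest eigenvalue $\Lambda$ of $\mathbf c_K$. On sequences of vectors $(z_k)_{k<K}$, define the seminorm $N(z_k)=(\sum_{k<K}z_k'\mathbf n_kz_k)^{1/2}$. Summing (8) and applying the Cauchy-Schwarz inequality gives
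$$
\Lambda^2\le2N(x)N(\mathbf h_kx)=2\sqrt\Lambda\,N(\mathbf h_kx).\tag{9}
$$

For $k<K$, the binary expansion of $k$ splits $\{0,\dots,k-1\}$ into sets $I_\ell(k)$, $0\le\ell<L$. Each is empty or is a dyadic interval of length $2^\ell$. With $\mathbf m_I=\sum_{l\in I}\mathbf m_l$,
$$
\mathbf h_kx=\mathbf ax-\sum_{\ell<L}\mathbf m_{I_\ell(k)}x .
$$
The first term has $N(\mathbf ax)\le\sqrt\Lambda\,\Delta$. For fixed $\ell$, group the indices $k$ by the value of $I_\ell(k)$. Any sum of distinct $\mathbf n_k$ with $k<K$ is at most $\Lambda\mathbf i$, so
$$
N(\mathbf m_{I_\ell(k)}x)^2\le\Lambda\sum_I\|\mathbf m_Ix\|^2\le\Lambda\sum_u\Big(\sum_I|(\mathbf m_Ix)_u|\Big)^2 .
$$
Here $I$ runs over disjoint intervals. By (5) and Theorem 5.1, the inner sum is at most $2\Delta\sum_{v\sim u}|x_v|$. Since $\|\mathbf a\|\le\Delta$, the right side is at most $4\Lambda\Delta^4$.

Thus $N(\mathbf h_kx)\le\sqrt\Lambda(\Delta+2\Delta^2L)$, and (9) gives $\Lambda\le2\Delta+4\Delta^2L$.

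By (5) and Theorem 5.1 again, $\|\mathbf h_K\|\le\Delta(1+2\Delta)$. Finally, $p\ge1/(\Delta+1)$ and $K\ge(\Delta+1)\log(2n)$, so (3) gives
$$
\|\mathbf t^M-\mathbf t_K\|\le(\Delta+1)\frac{\sqrt{2n\Delta}}{2n}\le\Delta+1 .
$$
Adding the three bounds and using $\Delta\ge1$ proves the theorem. ∎

### Proof of Corollary 5.3

Conflicting outcomes have dependent indicators, so $\Delta$ is bounded. Each row of $\mathbf d$ has boundedly many nonzero entries, all bounded. Hence $\|\mathbf d\|=O(1)$, and Theorem 5.2 gives the first claim.

Write $n^2\widehat V=R'\mathbf hR$, where $R$ is the vector of indicators and $\mathbf h$ is symmetric. For independent pairs, $\mathbf h_{uv}=(y_u/\pi_u)\,\mathbf t^M_{uv}\,(y_v/\pi_v)$. Each row has boundedly many other entries, and these are bounded by Theorem 5.1. So $\|\mathbf h\|=O(\log\log n)$.

Put $Z=R-\pi$, whose covariance matrix $\mathbf v$ has bounded norm. Up to a constant, $R'\mathbf hR$ equals $2\pi'\mathbf hZ+Z'\mathbf hZ$. The linear term has variance $O(n\|\mathbf h\|^2)$. The quadratic term has variance
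$$
2\,\mathrm{tr}(\mathbf h\mathbf v\mathbf h\mathbf v)+\sum_{u,v,u',v'}\mathbf h_{uv}\mathbf h_{u'v'}\,\mathrm{cum}(Z_u,Z_v,Z_{u'},Z_{v'}).
$$
The fourth cumulants are bounded. They vanish unless their indices form a connected set in the dependency graph, and there are $O(n)$ such quadruples. This variance is therefore also $O(n\|\mathbf h\|^2)$. Unbiasedness and Chebyshev's inequality give the second claim. ∎

### Proof of Theorem 6.4

*The design.* Let $q$ be a prime, tending to infinity. The point-line incidence graph of the projective plane over $\mathbb F_q$ has $m=2(q^2+q+1)$ vertices and degree $q+1$. It is vertex- and edge-transitive. Its eigenvalues are $\pm(q+1)$, once each, and $\pm\sqrt q$, each with multiplicity $m/2-1$.

Take two sites, each a copy of this vertex set, so that $n=2m$. Let $\mathbf f$ be the $n\times n$ adjacency matrix of the two incidence graphs. Let $\mathbf b$ join every pair of units in different sites.

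With probability $1/2$, treat one of four classes chosen uniformly: the points or the lines of one of the sites. Otherwise treat a uniformly chosen independent set of $\mathbf f+\mathbf b$. All remaining units are controls. Then $\pi_u\ge1/8$ and
$$
\mathbf a=\begin{bmatrix}0&\mathbf i\\ \mathbf i&\mathbf f+\mathbf b\end{bmatrix}.
$$

*Reduction to $2\times2$ matrices.* The matrices $\mathbf f$ and $\mathbf b$ commute. They have five joint eigenspaces:

| Label $j$ | Dimension | Eigenvalue of $\mathbf f$ | Eigenvalue of $\mathbf b$ |
|---|---|---|---|
| $+$ | $n/2-2$ | $\sqrt q$ | $0$ |
| $-$ | $n/2-2$ | $-\sqrt q$ | $0$ |
| $1$ | $1$ | $q+1$ | $m$ |
| $2$ | $1$ | $q+1$ | $-m$ |
| $3$ | $2$ | $-(q+1)$ | $0$ |

Let $\omega_j$ be the dimension of space $j$ divided by $n$. A polynomial in $\mathbf f$ and $\mathbf b$ is constant on the diagonal, on the edges of $\mathbf f$, and on the edges of $\mathbf b$. If the four blocks of a symmetric matrix $\mathbf x$ are such polynomials, then so are those of $\mathbf x^+$ and $\mathbf x^-$, and
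$$
\mathbf a\circ\mathbf x=\begin{bmatrix}0&\xi\mathbf i\\ \xi\mathbf i&\eta\mathbf f+\zeta\mathbf b\end{bmatrix},\tag{10}
$$
where $\xi,\eta,\zeta$ are entries of $\mathbf x$. Every iterate is therefore described by one symmetric $2\times2$ matrix for each eigenspace. Write those of the limit as
$$
\mathbf r_j=\begin{bmatrix}\alpha_j&\beta_j\\ \beta_j&\gamma_j\end{bmatrix}\succeq0 .
$$
The diagonal entries of $\mathbf t^M$ are $\sigma=\sum_j\omega_j\alpha_j$ for control outcomes and $\tau=\sum_j\omega_j\gamma_j$ for treatment outcomes.

*Step 1: $\tau\to\infty$, and $\alpha_-\ge1/5$ for large $q$.* For real $\nu$,
$$
\left|\begin{bmatrix}0&1\\1&\nu\end{bmatrix}\right|=\frac1{\sqrt{\nu^2+4}}\begin{bmatrix}2&\nu\\ \nu&\nu^2+2\end{bmatrix}.
$$
The lower right entry $\phi(\nu)$ is even in $\nu$ and satisfies $|\nu|\le\phi(\nu)\le\sqrt{\nu^2+1}$. The diagonal of $\mathbf t^M$ is at least that of $\mathbf n_0=(|\mathbf a|-\mathbf a)/2$. Hence $\tau\ge(1-4/n)\sqrt q/2\to\infty$.

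Apply (10) to $\mathbf x=|\mathbf a|$. The values $\xi$ and $\eta$ are found by taking traces of the relevant blocks against $\mathbf i$ and $\mathbf f$. The contributions of the spaces $+$ and $-$ cancel, leaving
$$
\xi=O(1/n),\qquad
\eta=\frac{\phi(m+q+1)+\phi(m-q-1)-2\phi(q+1)}{n}=1+O(1/q).
$$
Now $\mathbf t_1=\mathbf a+\frac12(|\mathbf a|-\mathbf a\circ|\mathbf a|)$. Its matrix on the space $-$ is
$$
\begin{bmatrix}0&1\\1&-\sqrt q\end{bmatrix}
+\frac1{2\sqrt{q+4}}\begin{bmatrix}2&-\sqrt q\\-\sqrt q&q+2\end{bmatrix}
-\frac12\begin{bmatrix}0&\xi\\ \xi&-\eta\sqrt q\end{bmatrix}
\longrightarrow\begin{bmatrix}0&1/2\\1/2&0\end{bmatrix}.
$$
The upper left entry of its positive part therefore tends to $1/4$. No two control outcomes conflict. So the control block of $\mathbf t_2$ equals that of $\mathbf t_1^+$, and by (2) it is nondecreasing afterwards in the order $\preceq$. This proves the claim about $\alpha_-$.

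*Step 2: the control rows are small.* A control outcome has exactly one conflict. At such an outcome, (6) gives
$$
\sigma^2+\Big(\sum_j\omega_j\beta_j^2-1\Big)\le2\sqrt{\sigma\tau},
$$
and both terms on the left are nonnegative. It follows that $\sigma^3\le4\tau$, and then that
$$
\sum_j\omega_j|\beta_j|=O(\tau^{1/3}).\tag{11}
$$

*Step 3: $\gamma_-\ge\tau/2$ for large $q$.* Let $\mathbf z$ be the treatment block of $\mathbf t^M$ minus $\mathbf j$. It vanishes on the edges of $\mathbf f+\mathbf b$. Its eigenvalues are $z_j=\gamma_j$, except that $z_1=\gamma_1-n$. From $\langle\mathbf z,\mathbf b\rangle=0$ we get $z_1=\gamma_2\ge0$. Thus $0\le z_j\le\gamma_j$ for every $j$. From $\langle\mathbf z,\mathbf f\rangle=0$ we then get
$$
(n/2-2)\sqrt q\,(\gamma_+-\gamma_-)\le2(q+1)\gamma_3 .\tag{12}
$$

To bound $\gamma_3$, let $\xi_k,\eta_k$ be the values in (10) for $\mathbf x=\mathbf n_k$. On space 3, the initial matrix has norm at most $q+2$. By (2), step $k$ increases the norm by at most $|\xi_k|+(q+1)|\eta_k|$. By (5), $\sum_k|\xi_k|\le\sqrt{\sigma\tau}$ and $\sum_k|\eta_k|\le\tau$. Hence $\gamma_3=O(q\tau)$, and (12) gives $\gamma_+\le\gamma_-+O(\tau/\sqrt q)$.

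Lemma 3.4, applied with the $2n\times2n$ matrix of ones, gives $\gamma_j\le4n$ for all $j$. Spaces 1, 2 and 3 therefore contribute at most 16 to $\tau$. So
$$
\tau\le\tfrac12(\gamma_++\gamma_-)+16\le\gamma_-+o(\tau).
$$

*Step 4: removing the waste.* Put $\epsilon=\tau^{-1/4}$. Define a $2n\times2n$ matrix $\mathbf e$ through its $2\times2$ matrices:
$$
\mathbf e_j=(1-\epsilon)\frac{z_j}{\gamma_j}\,\mathbf r_j\quad(j\ne-),
\qquad
\mathbf e_-=\begin{bmatrix}\alpha_-/2&x\\ x&(1-\epsilon)\gamma_-\end{bmatrix}.
$$
Here $0/0=0$, and $x$ is chosen so that the $\omega$-weighted sum of the five off-diagonal entries is zero.

By (11), $|x|$ and $|\beta_-|$ are $O(\tau^{1/3})$. By Steps 1 and 3, for large $q$ the product of the diagonal entries is at least $\tau^{3/4}/20$ in both $\mathbf e_-$ and $\mathbf r_--\mathbf e_-$. Their squared off-diagonal entries are $O(\tau^{2/3})$, so both are positive semi-definite for large $q$. For $j\ne-$, the relation $0\preceq\mathbf e_j\preceq\mathbf r_j$ is immediate. Hence $0\preceq\mathbf e\preceq\mathbf t^M$.

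The treatment block of $\mathbf e$ is $(1-\epsilon)\mathbf z$, and its off-diagonal block has zero diagonal by the choice of $x$. So $\mathbf e$ vanishes on all conflicts. Thus $\mathbf s=\mathbf t^M-\mathbf e$ is a slack matrix with $\mathbf s\preceq\mathbf t^M$. Finally,
$$
\mathrm{tr}\,\mathbf s\le n(\sigma+1+\epsilon\tau)=o(n\tau),
\qquad 0\le\mathrm{tr}\,\mathbf d\le14n,
\qquad \mathrm{tr}\,\mathbf t^M\ge n\tau .
$$
Since $\tau\to\infty$, the ratio of sizes diverges. ∎
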